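# Tight Convergence Rates for Top$_K$ SGD as a Function of the Downlink Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In top$_K$ SGD, each of $N$ workers transmits $K$ of the $d$ entries of an error-compensated gradient, and the server may sparsify its reply in the same way. Zou, De Sterck and Liu analyzed this method under a gap assumption with constant $\rho$. Their non-convex bound has the same form with and without downlink compression. We show that the true worst-case rates differ, and we determine them. If the server sends $sK$ entries and $\gamma=K/d$, the number of iterations needed to reach gradient norm $\varepsilon$ with the best constant step size is

$$
\Theta\!\left(L\Delta\left[\frac{\sigma^2}{\varepsilon^4}+\frac{\rho\sigma}{\varepsilon^3}\sqrt{\frac{s}{\gamma}}+\frac{1}{\gamma\varepsilon^2}\right]\right).
$$

Here $L$ is the smoothness constant, $\Delta$ is the initial suboptimality, and $\sigma^2$ is the variance of the aggregated gradient. The upper bound uses weaker assumptions than the earlier theorem. For bidirectional top$_K$ SGD ($s=1$), it reduces the compression term of that theorem by a factor of order $d/K$. The lower bound holds under mild conditions on $N$, $K$ and $d$. It shows that, at equal $\rho$, unidirectional top$_K$ SGD is slower by a factor of up to order $\sqrt{\min\{N,d/K\}}$. We also give one convex quadratic problem on which downlink compression lowers the iteration count from $\Omega(\varepsilon^{-1}\log\varepsilon^{-1})$ to $O(\log\varepsilon^{-1})$.

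## 1 Introduction

Data-parallel training uses $N$ workers and a server to solve

$$
\min_{w\in\mathbb R^d}F(w)=\sum_{q=1}^N p_qF^q(w),
$$

where the weights $p_q>0$ sum to one and worker $q$ can sample stochastic gradients of $F^q$. For large models, exchanging these gradients can cost more than computing them. Top$_K$ sparsification [1] reduces this cost: a worker sends its $K$ largest entries and stores the others for later. The sum of the messages can still have $NK$ nonzero entries, so it is natural for the server to sparsify as well [11].

Zou, De Sterck and Liu [16] proposed that this second compression can help convergence. They assumed that the applied update differs from the ideal, centrally computed top$_K$ update by at most $\rho$ times the length of one SGD step. They then proved the same bound for the unidirectional and bidirectional methods, and measured smaller values of $\rho$ for the latter. This leaves open whether the bound is tight and whether the methods actually converge at different rates.

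We answer both questions. The table gives the number of iterations needed to reach gradient norm $\varepsilon\le\sigma$, up to constants and the common factor $L\Delta$. Here $\gamma=K/d$, and $\sigma^2$ bounds the second moment of the aggregated stochastic gradient.

| Method | Implied by [16] | This paper |
|---|---|---|
| Bidirectional | $\dfrac{\sigma^2}{\varepsilon^4}+\dfrac{(1+\rho)\sigma}{\gamma\varepsilon^3}$ | $\dfrac{\sigma^2}{\varepsilon^4}+\dfrac{\rho\sigma}{\sqrt\gamma\,\varepsilon^3}+\dfrac1{\gamma\varepsilon^2}$ |
| Unidirectional | $\dfrac{\sigma^2}{\varepsilon^4}+\dfrac{(1+\rho)\sigma}{\gamma\varepsilon^3}$ | $\dfrac{\sigma^2}{\varepsilon^4}+\dfrac{\rho\sigma\sqrt{\min\{N,1/\gamma\}}}{\sqrt\gamma\,\varepsilon^3}+\dfrac1{\gamma\varepsilon^2}$ |

**Related work.** The gap assumption is due to Alistarh *et al.* [2]. It was also used by Renggli *et al.* [10] and by Li and Hoefler [9], who follow the analysis of [2]. The bound in [16] is the best we know of for the bidirectional method under this assumption, and we know of no earlier lower bound that involves $\rho$.

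Another line of work places assumptions on the individual workers. Stich and Karimireddy [13] gave a sharp analysis of error feedback with one worker. Stich [12] extended it to uplink compression with many workers, where the $\varepsilon^{-3}$ term depends on the local variances and on the dissimilarity of the $F^q$. Tang *et al.* [14] and Zheng *et al.* [15] studied error feedback in both directions. With bounded local gradients, that scheme has a compression term of order $\gamma^{-4/3}T^{-2/3}$ after $T$ iterations [8, Table 1]. Cheng *et al.* [5] obtain $\gamma^{-2/3}T^{-2/3}$ with a modified method that includes uncompressed rounds. Momentum [6] and error control [7] remove the dissimilarity assumption by changing what the workers compress.

Huang *et al.* [8] proved a lower bound of order $\sigma\sqrt{L\Delta/T}+L\Delta/(\gamma T)$ for zero-respecting methods with worst-case contractive compressors. They matched it up to logarithms by compressing several times per update. Berg Thomsen *et al.* [3] gave tight strongly convex rates for uplink error feedback, along with cycles caused by heterogeneous data. These results concern other assumptions or other algorithms, and they neither imply ours nor follow from ours.

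**Contributions.**

- **A sharper convergence bound.** We reduce the compression term in Theorem 3.1 of [16] by a factor of order $d/K$, under weaker assumptions. For $\rho=O(1)$, unmodified bidirectional top$_K$ SGD has rate $O(\sigma\sqrt{L\Delta/T}+L\Delta/(\gamma T))$, with no $T^{-2/3}$ term and no logarithms.
- **A matching lower bound.** We show that the dependence on $\rho$, $\sigma$, $\gamma$, $\varepsilon$ and the downlink budget is optimal for constant step sizes. In particular, the bidirectional rate is false for the unidirectional method.
- **A separation on a single problem.** We give a convex quadratic problem on which the bidirectional method converges linearly, while the unidirectional method fails to converge for every constant step size.

## 2 Top$_K$ SGD Algorithm with a Downlink Budget

The operator $\mathrm{Top}_K$ keeps the $K$ entries of largest magnitude and sets the others to zero. Ties go to the smaller index, although the upper bound holds for any tie-breaking rule. All norms are Euclidean.

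Fix a downlink budget $K'$ with $K\le K'\le\min\{NK,d\}$, and write

$$
\gamma=K/d,\qquad s=K'/K .
$$

**Algorithm 1.** Start from $w_0$ with $e_0^q=\delta_0=0$. For $t=1,2,\dots$:

1. Worker $q$ forms $a_t^q=e_{t-1}^q+\alpha_{t-1}g^q(w_{t-1},\xi_{t-1}^q)$. It sends $\mathrm{Top}_K(a_t^q)$ and stores $e_t^q=a_t^q-\mathrm{Top}_K(a_t^q)$.
2. The server forms $g_t=\delta_{t-1}+\sum_qp_q\mathrm{Top}_K(a_t^q)$. It broadcasts $u_t=\mathrm{Top}_{K'}(g_t)$ and stores $\delta_t=g_t-u_t$.
3. Every worker sets $w_t=w_{t-1}-u_t$.

The choice $s=1$ is bidirectional top$_K$ SGD. With $s=\min\{N,1/\gamma\}$ the server withholds nothing, which is unidirectional top$_K$ SGD.

Define the aggregated gradient, the total error and the total accumulator by

$$
G_t=\sum_qp_qg^q(w_t,\xi_t^q),\qquad e_t=\delta_t+\sum_qp_qe_t^q,\qquad b_t=\delta_{t-1}+\sum_qp_qa_t^q .
$$

The update rules give

$$
b_{t+1}=e_t+\alpha_tG_t,\qquad e_{t+1}=b_{t+1}-u_{t+1}.\tag{1}
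$$

## 3 Convergence Analysis

### 3.1 Analytic Assumptions

**Assumption 3.1 (Smoothness and lower bound).** The gradient $\nabla F$ is $L$-Lipschitz, and $F(w_0)-\inf F\le\Delta$.

**Assumption 3.2 (Mean and variance).** Conditionally on all samples with index less than $t$, the vector $G_t$ has mean $\nabla F(w_t)$, and $\|G_t-\nabla F(w_t)\|^2$ has mean at most $\sigma^2$.

**Assumption 3.3 (Mean-square gap).** There is $\rho\ge0$ such that, for all $t\ge1$,

$$
\mathbb E\|\mathrm{Top}_K(b_t)-u_t\|^2\le\rho^2\alpha_{t-1}^2\,\mathbb E\|G_{t-1}\|^2 .
$$

Zou *et al.* assume smoothness, a lower bound on $F$, unbiasedness, and

$$
\mathbb E\Big\|\sum_qp_qg^q(w,\xi_t^q)\Big\|^2\le M\quad\text{for all }w,\qquad
\|\mathrm{Top}_K(b_t)-u_t\|\le\rho\,\alpha_{t-1}\|G_{t-1}\|\quad\text{on every run}.\tag{2}
$$

The second condition is their Assumption 3.5 for the bidirectional method and their Assumption 3.6 for the unidirectional method. Their assumptions imply ours with $\sigma^2=M$. They also use a contraction constant for $\mathrm{Top}_K$ that is valid on all of $\mathbb R^d$, and its best value is our $\gamma$.

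### 3.2 Convergence Bound

**Theorem 3.1.** Let Assumptions 3.1–3.3 hold. Let the step sizes be positive and non-increasing, with

$$
\alpha_0\le\bar\alpha:=\frac{\gamma}{10L\sqrt{1+s\rho^2\gamma}} .
$$

Then, for every $T\ge1$, Algorithm 1 satisfies

$$
\frac{\sum_{t<T}\alpha_t\,\mathbb E\|\nabla F(w_t)\|^2}{\sum_{t<T}\alpha_t}
\le\frac{2\Delta}{\sum_{t<T}\alpha_t}
+L\sigma^2\frac{\sum_{t<T}\alpha_t^2}{\sum_{t<T}\alpha_t}
+\frac{8(1+3s\rho^2)}{\gamma}L^2\sigma^2\frac{\sum_{t<T}\alpha_t^3}{\sum_{t<T}\alpha_t}.\tag{3}
$$

To express this as an iteration count, define

$$
\mathcal T_s(\varepsilon)=L\Delta\left[\frac{\sigma^2}{\varepsilon^4}+\frac{\rho\sigma}{\varepsilon^3}\sqrt{\frac s\gamma}+\frac1{\gamma\varepsilon^2}\right].
$$

**Corollary 3.2.** Let Assumptions 3.1–3.3 hold, and let $0<\varepsilon\le\sigma$. There is a constant step size, depending only on $L,\sigma,\rho,s,\gamma,\varepsilon$, for which

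$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\varepsilon^2\qquad\text{whenever }T\ge C\,\mathcal T_s(\varepsilon),
$$

where $C$ is a universal constant.

This count cannot be improved, even under the stronger conditions (2) and even for the best iterate.

**Theorem 3.3.** There is a universal constant $c>0$ with the following property. Suppose that

$$
p_q=1/N,\quad N\ge5,\quad K\ge\max\{6,s\},\quad d\ge5K,\quad \rho\ge0,\quad 0<\varepsilon^2\le c\min\{\sigma^2,L\Delta\}.
$$

For every constant step size $\alpha>0$, there is a problem that satisfies Assumptions 3.1–3.3 and (2) with $M=\sigma^2$, and on which

$$
\mathbb E\|\nabla F(w_t)\|^2\ge\varepsilon^2\qquad\text{for all }t\le c\,\mathcal T_s(\varepsilon).
$$

The condition $K\ge s$ always holds for the bidirectional method. It holds for every downlink budget if $K\ge N$.

**Remark.** The constant $\rho$ depends on the algorithm as well as on the problem. These theorems compare worst cases at a given value of $\rho$, and they do not say that downlink compression helps on every problem. Appendix A compares the two methods on one fixed problem.

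### 3.3 Proof

The analyses in [2, 16] apply the triangle inequality to

$$
e_t=\big(b_t-\mathrm{Top}_K(b_t)\big)+\big(\mathrm{Top}_K(b_t)-u_t\big).
$$

This allows the two terms to be parallel. However, the first term has only small entries, and a sparse $u_t$ meets few of them. The next lemma uses this fact. Restricting an inner product to a small support is a familiar device from the analysis of iterative hard thresholding [4].

**Lemma 3.4.** If $s\ge1$ and $u$ has at most $sK$ nonzero entries, then for every $b\in\mathbb R^d$,

$$
\|b-u\|^2\le\Big(1-\frac\gamma2\Big)\|b\|^2+3s\,\|\mathrm{Top}_K(b)-u\|^2 .
$$

*Proof.* Put $v=\mathrm{Top}_K(b)$, $z=b-v$ and $r=v-u$. Every entry of $z$ has magnitude at most $\|v\|/\sqrt K$. On the support of $z$ we have $r=-u$, so at most $sK$ coordinates contribute to $\langle z,r\rangle$. Cauchy–Schwarz on those coordinates gives

$$
2\langle z,r\rangle\le2\sqrt s\,\|v\|\,\|r\|\le\tfrac12\|v\|^2+2s\|r\|^2 .
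$$

Since $\|z\|^2=\|b\|^2-\|v\|^2$, we obtain

$$
\|b-u\|^2=\|z+r\|^2\le\|b\|^2-\tfrac12\|v\|^2+(1+2s)\|r\|^2 .
$$

Finally, $\|v\|^2\ge\gamma\|b\|^2$ and $1+2s\le3s$. ∎

Write $R_t=\mathbb E\|e_t\|^2$ and $\Phi_t=\mathbb E\|\nabla F(w_t)\|^2$. Both are finite, by induction from (1) and the assumptions. To bound $R_t$, we treat the mean and the noise of $G_t$ separately, as Stich and Karimireddy [13] do for one worker.

**Lemma 3.5.** Under Assumptions 3.1–3.3, with non-increasing step sizes,

$$
\sum_{t<T}\alpha_tR_t\le\frac{4(1+3s\rho^2)}\gamma\,\sigma^2\sum_{t<T}\alpha_t^3+\frac{16(1+s\rho^2\gamma)}{\gamma^2}\sum_{t<T}\alpha_t^3\Phi_t .
$$

*Proof.* By (1), Assumption 3.2 and Young's inequality,

$$
\mathbb E\|b_{t+1}\|^2\le\mathbb E\|e_t+\alpha_t\nabla F(w_t)\|^2+\alpha_t^2\sigma^2
\le\Big(1+\frac\gamma4\Big)R_t+\Big(1+\frac4\gamma\Big)\alpha_t^2\Phi_t+\alpha_t^2\sigma^2 .
$$

Apply Lemma 3.4 to $e_{t+1}=b_{t+1}-u_{t+1}$, and use Assumption 3.3 with $\mathbb E\|G_t\|^2\le\sigma^2+\Phi_t$. Because $(1-\frac\gamma2)(1+\frac\gamma4)\le1-\frac\gamma4$ and $(1-\frac\gamma2)(1+\frac4\gamma)\le\frac4\gamma$, this gives

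$$
R_{t+1}\le\Big(1-\frac\gamma4\Big)R_t+\alpha_t^2\Big[(1+3s\rho^2)\sigma^2+\Big(\frac4\gamma+3s\rho^2\Big)\Phi_t\Big].
$$

Multiply by $\alpha_t$ and sum over $t<T$. Since $R_0=0$ and $\alpha_t\ge\alpha_{t+1}$, the left side is at least $\sum_{t<T}\alpha_tR_t$. Rearranging and multiplying by $4/\gamma$ proves the claim. ∎

*Proof of Theorem 3.1.* As in [2, 16], consider the error-corrected iterates $\tilde w_t=w_t-e_t$. By (1), $\tilde w_0=w_0$ and $\tilde w_{t+1}=\tilde w_t-\alpha_tG_t$. Smoothness and Assumption 3.2 give

$$
\mathbb EF(\tilde w_{t+1})\le\mathbb EF(\tilde w_t)-\alpha_t\mathbb E\langle\nabla F(\tilde w_t),\nabla F(w_t)\rangle+\frac{L\alpha_t^2}2(\sigma^2+\Phi_t).
$$

The inner product satisfies

$$
\langle\nabla F(\tilde w_t),\nabla F(w_t)\rangle\ge\|\nabla F(w_t)\|^2-L\|e_t\|\,\|\nabla F(w_t)\|\ge\tfrac34\|\nabla F(w_t)\|^2-L^2\|e_t\|^2 .
$$

Summing over $t<T$ and multiplying by two,

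$$
\sum_{t<T}\alpha_t\Big(\frac32-L\alpha_t\Big)\Phi_t\le2\Delta+L\sigma^2\sum_{t<T}\alpha_t^2+2L^2\sum_{t<T}\alpha_tR_t .
$$

Insert Lemma 3.5 and move its $\Phi_t$ terms to the left. As $\alpha_t\le\bar\alpha$, the coefficient of $\alpha_t\Phi_t$ is

$$
\frac32-L\alpha_t-\frac{32L^2\alpha_t^2(1+s\rho^2\gamma)}{\gamma^2}\ge\frac32-0.1-0.32>1 .
$$

This proves (3). ∎

*Proof of Corollary 3.2.* Take

$$
\alpha=\min\left\{\bar\alpha,\ \frac{\varepsilon^2}{3L\sigma^2},\ \frac{\varepsilon\sqrt\gamma}{L\sigma\sqrt{24(1+3s\rho^2)}}\right\}.
$$

Each term on the right of (3) is at most $\varepsilon^2/3$ once $T\ge6\Delta/(\alpha\varepsilon^2)$. Moreover,

$$
\frac1{L\alpha}=O\left(\frac1\gamma+\rho\sqrt{\frac s\gamma}+\frac{\sigma^2}{\varepsilon^2}+\frac{\sigma}{\varepsilon\sqrt\gamma}+\frac{\rho\sigma}\varepsilon\sqrt{\frac s\gamma}\right).
$$

The second term is at most the fifth because $\varepsilon\le\sigma$. The fourth is the geometric mean of the first and third. Hence $6\Delta/(\alpha\varepsilon^2)=O(\mathcal T_s(\varepsilon))$. ∎

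## 4 Lower Bound Analysis

We prove Theorem 3.3 with four problems. The first shows that small steps make slow progress. On each of the other three, the gradient stays large forever once the step size exceeds a threshold. In all four, every worker has an unbiased oracle for its own smooth function, and at most one oracle is random.

Throughout this section the hypotheses of Theorem 3.3 hold with $c$ sufficiently small. Put $m=\lfloor d/K\rfloor\ge5$ and $\nu=\sigma/\sqrt2$, and let $\omega_0,\omega_1,\dots$ be independent and uniform on $\{-\nu,\nu\}$. The symbol $\asymp$ means equality up to universal constant factors.

### 4.1 Problems with One Active Worker

**Lemma 4.1.** For each of the following statements, there is a problem for which it holds and which satisfies the assumptions in Theorem 3.3 with zero gap.

1. $\|\nabla F(w_t)\|=\varepsilon$ for all $t\le\Delta/(2\alpha\varepsilon^2)$.
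2. If $\alpha\ge2/(Lm)$, then $\|\nabla F(w_t)\|=\varepsilon$ for all $t$.
3. If $4\varepsilon^2/(L\sigma^2)\le\alpha\le1/L$, then $\mathbb E\|\nabla F(w_t)\|^2\ge\varepsilon^2$ for all $t$.

*Proof.* Let $F^1=NF$, and give the other workers the zero function. Then $\delta_t=0$ and $u_t=\mathrm{Top}_K(b_t)$, so the gap vanishes.

*Part 1.* Let $F$ depend on one coordinate $x$, with derivative

$$
\min\big\{\varepsilon,\ \big(\varepsilon+L(x+\Delta/(2\varepsilon))\big)_+\big\}.
$$

Use exact gradients and start at $x=0$. The initial suboptimality is $\Delta/2+\varepsilon^2/(2L)\le\Delta$. The derivative equals $\varepsilon$ on $[-\Delta/(2\varepsilon),\infty)$, and each iteration in that region moves $x$ by $-\alpha\varepsilon$.

*Part 2.* Take $m$ consecutive blocks of $K$ coordinates, and put $h=\varepsilon/\sqrt{mK}$. Let $F$ be separable, with derivative

$$
f_i'(x)=\big(h-L\operatorname{dist}(x,\{0,-i\alpha h\})\big)_+-\big(h-L|x+(i+m)\alpha h|\big)_+
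$$

in each coordinate of block $i$. Since $m\alpha h\ge2h/L$, the two terms are never positive at the same point. So $f_i'$ is $L$-Lipschitz, $|f_i'|\le h$, and $\int|f_i'|\le3h^2/L$. It follows that $\|\nabla F\|\le\varepsilon$ everywhere and $F(0)-\inf F\le3\varepsilon^2/L\le\Delta$.

Use exact gradients and start at $0$. The derivative $f_i'$ equals $h$ at $0$ and at $-i\alpha h$, and equals $-h$ at $-(i+m)\alpha h$. While a block rests at one of these points, its accumulated entries grow in magnitude by $\alpha h$ per iteration. By induction, the blocks are sent in cyclic order. Block $i$ moves to $-i\alpha h$ at iteration $i$, and then alternates between $-(i+m)\alpha h$ and $-i\alpha h$, moving once every $m$ iterations. Thus $\|\nabla F(w_t)\|^2=mKh^2=\varepsilon^2$.

*Part 3.* Let $F$ depend on one coordinate $x$, with derivative $Lx$ clipped to $[-\nu,\nu]$. Add the noise $\omega_t$ to $G_t$ in this coordinate, and start at $x_0=\varepsilon/L$. The second moment is at most $2\nu^2=\sigma^2$, and the initial suboptimality is $\varepsilon^2/(2L)$.

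The sequence $y_t=Lx_t$ obeys $y_{t+1}=(1-\alpha L)y_t-\alpha L\omega_t$ and stays in $[-\nu,\nu]$. If $\mathbb Ey_t^2\ge\varepsilon^2$, then

$$
\mathbb Ey_{t+1}^2\ge(1-2\alpha L)\varepsilon^2+\alpha^2L^2\sigma^2/2\ge\varepsilon^2 .
$$

Since $y_0=\varepsilon$, the claim follows by induction. ∎

### 4.2 A Problem That Uses the Downlink Budget

The middle term of $\mathcal T_s$ comes from local gradients that cancel but are sent at different speeds. One worker releases a dense vector slowly, while about $s$ other workers release its negative quickly. The model then oscillates. We time the messages so that the slow worker sends the largest entries of the total error, which keeps the gap small.

**Lemma 4.2.** There are universal constants $c_0,C_0>0$ with the following property. If

$$
\varepsilon\le c_0\rho\sigma\sqrt{s\gamma}\qquad\text{and}\qquad\alpha\ge\frac{C_0\,\varepsilon}{L\rho\sigma}\sqrt{\frac\gamma s},\tag{4}
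$$

then some problem satisfying the assumptions in Theorem 3.3 has $\|\nabla F(w_t)\|\ge\varepsilon$ for all $t$, on every run.

*Proof.* **Parameters.** Let $n_0=\lfloor(m-1)/2\rfloor\ge2$, and set

$$
(k,J)=\begin{cases}\big(K-1,\ \min\{\lfloor s\rfloor-3,\,n_0\}\big),&s\ge5,\\[2pt] \big(\lfloor(K-1)/5\rfloor,\ 2\big),&s<5,\end{cases}
\qquad \ell=\lfloor n_0/J\rfloor,\qquad n=J\ell .
$$

Since $s\le\min\{N,1/\gamma,K\}$, we have $k\asymp K$, $J\asymp s$, $n\asymp1/\gamma$, and

$$
2\le J\le K,\qquad J+3\le N,\qquad(J+3)k+1\le K'.\tag{5}
$$

Define

$$
\beta=\frac{\rho\nu}{8\ell\sqrt{JK}},\qquad A=\alpha\beta n,\qquad h=\varepsilon\sqrt{\frac{512}{nk}} .
$$

Then $h/\beta\asymp\varepsilon/(\rho\sigma\sqrt{s\gamma})$. For suitable $c_0$ and $C_0$, condition (4) therefore gives

$$
h\le\beta/4,\qquad A\ge4h/L.\tag{6}
$$

Use the following coordinates, in this order:

- blocks $X_1,\dots,X_{n+1}$ and $Y_1,\dots,Y_n$, each of size $k$;
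- a padding block $P$ of size $K-k$;
- one noise coordinate $z$.

There are $2nk+K+1\le(2n+1)K\le d$ of them. Write $x_{j,i}$ and $y_{j,i}$ for the entries of $w$ in $X_j$ and $Y_j$, and take $w_0=0$.

**The objective.** Put $\bar x_1=\alpha\beta(n-1)/2$, and $\bar x_j=\alpha\beta(n-\ell)/2$ for $2\le j\le n$. All these numbers lie in $[A/4,A/2]$. Define $S$ by $S(0)=0$ and $S'(u)=\min\{1,(2-|u|)_+\}$. Then $S(u)=u$ on $[-1,1]$, $|S|\le2$, and $S'$ is bounded by one and $1$-Lipschitz. Let

$$
F(w)=\frac{4h^2}L\sum_{j=1}^n\sum_{i=1}^k\sin\Big(\frac{Ly_{j,i}}{4h}\Big)\,S\Big(\frac{x_{j,i}-\bar x_j}A\Big).
$$

The summands depend on disjoint pairs of coordinates. By (6), each summand has $|\partial_x|\le h$ and $|\partial_y|\le2h$. Its gradient is Lipschitz, with $|\partial_{xx}|,|\partial_{xy}|\le L/4$ and $|\partial_{yy}|\le L/2$ almost everywhere. Hence $\nabla F$ is $L$-Lipschitz, and

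$$
\|\nabla F\|^2\le5nkh^2=2560\,\varepsilon^2\le\sigma^2/2,\qquad F(0)-\inf F\le8nkh^2/L\le\Delta .
$$

**The workers.** All gradients, accumulators and messages below include the weight $p_q$. Let $\mathbf 1_B$ be the indicator vector of a set $B$ of coordinates, and let $H=2\beta n$. There are $J+3$ active workers, and any others have zero gradient.

| Worker | Weighted stochastic gradient |
|---|---|
| leader | $\nabla F(w)+\beta\sum_{j=1}^n\mathbf 1_{X_j}+JH\,\mathbf 1_P$ |
| helper $i$, for $1\le i\le J$ | $-\beta\sum_{j=(i-1)\ell+2}^{i\ell+1}\mathbf 1_{X_j}-H\,\mathbf 1_P$ |
| first relay | $-\beta\,\mathbf 1_{X_1}$ |
| second relay | $\beta\,\mathbf 1_{X_{n+1}}+\omega_t\mathbf 1_{\{z\}}$ |

The sum is $\nabla F(w)+\omega_t\mathbf 1_{\{z\}}$. It is unbiased, and its squared norm lies in $[\nu^2,\sigma^2]$.

**The trajectory.** The relays have at most $K$ nonzero entries, so they send everything. Each helper sends $P$ and cycles through its $\ell$ blocks in order. Thus, for $j\ge2$, the helper holding $X_j$ sends it at the iterations $t\equiv j-1\pmod\ell$.

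We claim that at iteration $t$ the leader sends $P$ and the block $X_j$ with $1\le j\le n$ and $j\equiv t\pmod n$. We first record what follows if the claim holds through iteration $t$.

The messages on $P$ cancel, so by (5) the server receives a sum with at most $K'$ nonzero entries and forwards all of it. No $Y$ coordinate is sent, so $y=0$ and $\partial_xF=0$. Let $\tau_j(t)$ be the number of iterations since $X_j$ was last sent by the worker holding $+\beta$ on it. Define $\tau_j'(t)$ in the same way for the worker holding $-\beta$. Either count equals $t$ if that worker has not yet sent the block. The aggregated gradient vanishes on $X_j$, so every entry of both $w_t$ and $e_t$ on $X_j$ equals

$$
x_j(t)=\alpha\beta\big(\tau_j(t)-\tau_j'(t)\big).\tag{7}
$$

For $j\le n$ we have $x_j(t)\in[-A/2,A]$, and hence $|x_j(t)-\bar x_j|\le A$. The gradient entries on $Y_j$ are therefore

$$
h\,\big(x_j(t)-\bar x_j\big)/A.\tag{8}
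$$

For $j\le\min\{t,n\}$ we have $\tau_j(t)=(t-j)\bmod n$. Also $\tau_1'(t)=0$, and $\tau_j'(t)=(t-j+1)\bmod\ell$ if $j\ge2$. So from time $j$ onward, $x_j(t)$ has period $n$ and mean $\bar x_j$.

We now prove the claim by induction. Suppose it holds through iteration $t-1$, and put $\theta=\min\{t,n\}$. The leader's accumulator on $Y_j$ at iteration $t$ is $\alpha$ times the sum of (8) over the times $0,\dots,t-1$. Full periods contribute zero, and at most $\min\{t,2n\}\le2\theta$ terms remain. By (6), these entries have magnitude at most

$$
2\alpha h\theta\le\alpha\beta\theta/2.\tag{9}
$$

Among the leader's $X$ blocks, the one with index $j\equiv t\pmod n$ ranks first, with entries $\alpha\beta\theta$. The entries on $P$ are larger still. The leader therefore sends $P$ and $X_j$, which proves the claim.

**The gradient stays large.** At every time $t$, at least $n/8$ of the blocks $X_1,\dots,X_n$ have $\tau_j(t)\le n/8$. If $t\le n/8$, all of them do. Otherwise, take those sent by the leader in the last $\lfloor n/8\rfloor+1$ iterations. For each such block, (7) gives $x_j(t)-\bar x_j\le A/8-A/4=-A/8$. By (8),

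$$
\|\nabla F(w_t)\|^2\ge\frac n8\cdot k\cdot\frac{h^2}{64}=\varepsilon^2 .
$$

**The gap.** Fix $t\ge1$, let $X_j$ be the block sent by the leader, and keep $\theta=\min\{t,n\}$. Put

$$
\Gamma=\alpha\beta\ell\sqrt{JK}=\frac{\rho\alpha\nu}8,\qquad v=\alpha\beta(\theta-1)\mathbf 1_{X_j}+\alpha\omega_{t-1}\mathbf 1_{\{z\}} .
$$

We show that $u_t$ and $\mathrm{Top}_K(b_t)$ are both within $4\Gamma$ of $v$.

The vector $u_t-v$ is the sum of three vectors of norm $\alpha\beta\sqrt k$, from the leader and the relays, and of the helpers' messages outside $P$. Those messages occupy $Jk$ distinct coordinates and have entries of magnitude at most $\alpha\beta\ell$. Thus $\|u_t-v\|\le4\Gamma$.

By (1), the entries of $b_t$ on $X_{j'}$ equal $x_{j'}(t-1)$, which has magnitude at most $\alpha\beta(\theta-1)$. Its entries on the $Y$ blocks satisfy (9), its entry at $z$ is $\alpha\omega_{t-1}$, and its other entries vanish. There are two cases.

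*Case 1: $J=2$ or $\theta\le2$.* Then $\theta\le2\ell$. Outside $z$, each of $\mathrm{Top}_K(b_t)$ and $v$ has at most $K$ nonzero entries, of magnitude at most $2\alpha\beta\ell$. The two vectors agree at $z$ if $z$ is selected. If it is not selected, its entry has magnitude at most $2\alpha\beta\ell$. Therefore

$$
\|\mathrm{Top}_K(b_t)-v\|\le4\alpha\beta\ell\sqrt K+2\alpha\beta\ell\le4\Gamma .
$$

*Case 2: $J\ge3$ and $\theta\ge3$.* Then $k=K-1$. We have $\tau_j(t-1)=\theta-1$ and $\tau_j'(t-1)=0$, so the entries of $b_t$ on $X_j$ equal $\alpha\beta(\theta-1)$. For $j'<j$,

$$
\tau_{j'}(t-1)\le\theta-2,\qquad\tau'_{j'}(t-1)\le\tau_{j'}(t-1)+1 .
$$

The entries on $X_{j'}$ thus lie in $[-\alpha\beta,\alpha\beta(\theta-2)]$ and are strictly smaller in magnitude. Later $X$ blocks lose any tie, and the $Y$ entries are strictly smaller by (9). So $\mathrm{Top}_K(b_t)$ selects $X_j$ and one more coordinate.

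If that coordinate is $z$, then $\mathrm{Top}_K(b_t)=v$. Otherwise the two vectors differ in at most two entries, each by at most $A$. Since $J\le K$, we have $A=\alpha\beta\ell J\le\Gamma$, so $\|\mathrm{Top}_K(b_t)-v\|\le2\Gamma$.

In both cases,

$$
\|\mathrm{Top}_K(b_t)-u_t\|\le8\Gamma=\rho\alpha\nu\le\rho\alpha\|G_{t-1}\|,
$$

which is the gap condition in (2). ∎

### 4.3 Proof of Theorem 3.3

Let $\alpha_*$ be the smallest of

$$
\frac2{Lm},\qquad\frac{4\varepsilon^2}{L\sigma^2},\qquad\frac{C_0\,\varepsilon}{L\rho\sigma}\sqrt{\frac\gamma s},
$$

where the third number is omitted if $\varepsilon>c_0\rho\sigma\sqrt{s\gamma}$. When it is omitted, the middle term of $\mathcal T_s(\varepsilon)$ is at most $1/c_0$ times the last term. In either case, $\Delta/(\alpha_*\varepsilon^2)\asymp\mathcal T_s(\varepsilon)$.

If $\alpha<\alpha_*$, part 1 of Lemma 4.1 gives the result. If $\alpha\ge2/(Lm)$, use part 2. In the remaining case, $\alpha<2/(Lm)\le1/L$ and $\alpha$ is at least the second or the third number. Then part 3 of Lemma 4.1 or Lemma 4.2 applies. ∎

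## 5 Comparison with the Earlier Bound

### 5.1 Convergence Bound Constants

Assume (2), take $\sigma^2=M$, and use a constant step size $\alpha$. The first two terms of (3) are then those of [16, Theorem 3.1]. The third term in that theorem is $L^2M\alpha(\sqrt{1-\gamma}+\rho)^2D/\lambda$, where $\lambda>0$ and

$$
D\ge\frac{\alpha}{1-\gamma}\sum_{i\ge1}\big((1+\lambda)(1-\gamma)\big)^i .
$$

Convergence of this series requires $\lambda/(1+\lambda)<\gamma$, and summing it gives $D\ge\alpha(1+\lambda)/\gamma$. Hence $D/\lambda\ge\alpha/\gamma^2$. For the bidirectional method, the coefficient of $L^2M\alpha^2$ is therefore

$$
\text{at least }\ \frac{(\sqrt{1-\gamma}+\rho)^2}{\gamma^2}\ \text{ in [16]},\qquad\text{and}\qquad\frac{8(1+3\rho^2)}\gamma\ \text{ in (3)}.
$$

The restriction $\alpha\le\bar\alpha$ loses at most a constant factor. For $\gamma\le1/2$ and $\alpha>\bar\alpha$, the earlier bound exceeds $M/200$, while $\|\nabla F\|^2\le M$ holds trivially.

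Table 1 of [16] reports $\rho\le1.09$ in twelve of thirteen bidirectional runs, with $\gamma\approx10^{-3}$. For their VGG19 value $\rho=0.21$, the coefficient falls from more than $1.4\times10^6$ to about $9.1\times10^3$. This only illustrates the scale, since those values were measured at tuned step sizes that need not satisfy our restriction.

For $\rho=O(1)$, the tuned form of (3) reaches the uncompressed rate $O(\sqrt{L\Delta M/T})$ after order $L\Delta/(M\gamma^2)$ iterations. The earlier bound needs order $L\Delta/(M\gamma^4)$ iterations.

### 5.2 Communication Saved

Lowering the downlink budget from $sK$ to $K$ divides the maximum length of a broadcast by $s$. At a fixed $\rho$, it also divides the worst-case number of iterations by a factor of order $\mathcal T_s(\varepsilon)/\mathcal T_1(\varepsilon)$. This ratio has order $\sqrt s$ whenever $\rho\ge1$ and

$$
\sigma\sqrt\gamma/\rho\le\varepsilon\le\rho\sigma\sqrt\gamma .
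$$

In that range, if every broadcast is charged its full budget, the total downlink cost falls by a factor of order $s^{3/2}$.

## 6 Conclusion

We determined the non-convex complexity of top$_K$ SGD under the gap assumption, up to universal constants, as a function of the downlink budget. A sparse broadcast limits how much the gap can reinforce the stored error. This removes a factor of order $d/K$ from the compression term of the bidirectional bound, and the lower bound shows that the unidirectional method does not have the same rate. The lower bound covers constant step sizes and budgets with $s\le K$. We leave decreasing step sizes and larger budgets open.

## A Appendix

### A.1 Toy Example

Zou *et al.* [16] observed in a numerical example that the server's compressor can suppress updates caused by disagreement between workers. In the following example this effect can be computed exactly.

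Take $d=6$, $K=2$, $N=4$ and $p_q=1/4$. Write $w=(v,x,y)$ with $v,x,y\in\mathbb R^2$, and let $\mathbf 1=(1,1)$. The weighted local functions are

$$
\tfrac14(v_1-v_2)^2,\qquad\langle\mathbf 1,x+y\rangle,\qquad\tfrac12\|x\|^2-\langle\mathbf 1,x\rangle,\qquad\tfrac12\|y\|^2-\langle\mathbf 1,y\rangle .
$$

Their sum is the convex, $1$-smooth function

$$
F(w)=\tfrac14(v_1-v_2)^2+\tfrac12\|x\|^2+\tfrac12\|y\|^2 .
$$

Worker 1 adds $\pm4\cdot\mathbf 1$, with a fresh uniform sign, to the $v$ part of its weighted gradient. The other gradients are exact. Start from $v=(1,-1)$ and $x=y=0$.

**Proposition A.1.** The following statements hold on every run.

1. With any constant step size $\alpha\in(0,1]$, bidirectional top$_K$ SGD has $\|\nabla F(w_t)\|=\sqrt2\,(1-\alpha)^t$.
2. With any constant step size $\alpha>0$, unidirectional top$_K$ SGD has $\|\nabla F(w_t)\|\ge\min\{\alpha,1\}$ for all $t$. For $\varepsilon\le1/2$, it needs at least $\log(1/\varepsilon)/(2\varepsilon)$ iterations to reach $\|\nabla F(w_t)\|\le\varepsilon$, whichever constant step size is used.

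*Proof.* All messages below include their weights. Workers 1, 3 and 4 have $2$-sparse gradients and send them in full. Worker 2 sends $\alpha\mathbf 1$ on $x$ at iteration 1. After that, it sends $2\alpha\mathbf 1$ on $y$ at even iterations and on $x$ at odd iterations. Its stored entries always lie in $\{0,\alpha\}$. Whenever the server forwards the message of worker 1, the difference $v_1-v_2$ is multiplied by $1-\alpha$, because the noise cancels in this difference.

*Part 1.* Suppose the server has so far sent exactly the $v$ coordinates. Then $x=y=0$, and the aggregated gradient on $(x,y)$ has always been zero. At the next iteration, the server's accumulator on $(x,y)$ is the negative of what worker 2 stores, so its entries have magnitude at most $\alpha$. Its two entries on $v$ have magnitude at least $(4-1)\alpha$. The server therefore sends the $v$ coordinates again. By induction, $x=y=0$ and $v_1-v_2=2(1-\alpha)^t$ at every time $t$.

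*Part 2.* Now all messages are forwarded. For $t\ge1$ this gives

$$
y_t=(1-\alpha)y_{t-1}+(-1)^{t+1}\alpha\mathbf 1,\qquad x_t=y_{t-1}.
$$

Thus $\|y_t-(1-\alpha)x_t\|=\sqrt2\,\alpha$. By Cauchy–Schwarz,

$$
\|\nabla F(w_t)\|\ge\|(x_t,y_t)\|\ge\frac{\sqrt2\,\alpha}{\sqrt{1+(1-\alpha)^2}}\ge\min\{\alpha,1\}.
$$

At $t=0$ the gradient norm is $\sqrt2$. Reaching norm $\varepsilon\le1/2$ therefore requires $\alpha\le\varepsilon$. The $v$ part of the gradient then has norm $\sqrt2(1-\alpha)^t\ge e^{-2\varepsilon t}$, which gives the bound on $t$. ∎

The example uses the fact that $x$ and $y$ start at their optimal values. The net updates proposed in those coordinates are then caused only by uplink compression, and the server withholds all of them.
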